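# The Exact Restricted Isometry Threshold of Hard Thresholding with the Two-Point Step Size for Sparse and Tree-Sparse Signals

Claude

*Autonomous unpublished manuscript*

Iterative hard thresholding (IHT) with the two-point (Barzilai–Borwein) step size has been proposed for reconstructing volcano-seismic signals, with an error bound stated for a restricted isometry constant $\delta<0.15$. This paper shows that the best possible constant is exactly $1/2$. We consider the iteration without line search or least-squares refitting, with exact projection onto $s$-sparse vectors or onto rooted $s$-node subtrees of a binary wavelet tree, where $4\le s<N$. The constant $\delta$ refers to unions of three supports. Firstly, for every $\delta\in(1/2,1)$, a noiseless instance is constructed on which the iteration, started from zero with a unit first step, never finds the correct support. Secondly, for every $\delta<1/2$, linear convergence is proved from every start, up to an error of $O(1/(1-2\delta))$ times the noise. This order of noise amplification is optimal. The convergence proof rests on a Lyapunov function that depends on the current step size.

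## 1. Introduction

Compressive sensing moves the cost of signal acquisition from a sensor to the node that reconstructs the signal. For volcano monitoring, Liu et al. [1] combined IHT with a wavelet tree model and the step size of Barzilai and Borwein (BB) [2]. This step is cheap and requires no knowledge of the scale of the measurement matrix. Theorem 5 of [1] states an error bound under the restricted isometry property (RIP) with $\delta<0.15$. We ask how far this constant can be raised.

Let $\mathcal M$ be a family of $s$-element subsets of $\{1,\dots,N\}$, such as all of them, or the rooted subtrees of a wavelet tree [3]. A vector is $\mathcal M$-sparse if its support lies in a member of $\mathcal M$. Let $H(u)=u_\Gamma$, where $\Gamma\in\mathcal M$ maximizes the Euclidean norm $\|u_\Gamma\|$ and ties are broken arbitrarily. A real matrix $\Phi$ satisfies RIP($\delta$) if
$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$$
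whenever $x$ is supported on a union of three members of $\mathcal M$. For ordinary sparsity this means $\delta_{3s}\le\delta$. Given $y=\Phi x^*+\varepsilon$ with $x^*$ $\mathcal M$-sparse, the iteration is
$$x_{n+1}=H\big(x_n+\mu_n\Phi^T(y-\Phi x_n)\big),\tag{1}$$
$$\mu_n=\frac{\|x_n-x_{n-1}\|^2}{\|\Phi(x_n-x_{n-1})\|^2}\qquad(n\ge1).\tag{2}$$
The step (2) lies in $I_\delta=[1/(1+\delta),\,1/(1-\delta)]$. If $x_n=x_{n-1}$, any $\mu_n\in I_\delta$ is allowed.

This is the iteration analyzed in the proof of [1, Theorem 5]. The pseudocode of [1] also merges supports and refits by least squares, and that variant is not treated here. We assume exact projection, which for trees can be computed by dynamic programming [4].

Earlier work leaves two obstacles. Firstly, the usual RIP analyses bound one iteration at a time. The tight thresholding constant $(1+\sqrt5)/2$ of Shen and Li [5] and Zhao and Luo [6] gives $\delta_{3s}<0.618$ for the unit step [6]. For steps in $I_\delta$, the restricted norm of $I-\mu\Phi^T\Phi$ can reach $2\delta/(1-\delta)$, twice the value used in [1, (31)]. The same argument then gives only $\delta<\sqrt5-2\approx0.236$, which is the best condition for (1)–(2) that we know to follow directly from the literature. For a related normalized step with backtracking, Cartis and Thompson [7] obtain about $0.196$ on trees. No argument that uses only $\mu_n\in I_\delta$ can pass $1/3$, because beyond that value the constant step $1/(1-\delta)$ can diverge.

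Secondly, the convergence theory of the BB method on quadratics, from Raydan [8] to the recent work of Yang and Yuan [9, 10], treats a fixed Hessian without constraints. Projection mixes the spectral components, and Dai and Fletcher [11] showed that the projected method can cycle even on a box.

In this paper the threshold is determined to be $1/2$. Section 2 gives the counterexample, Section 3 proves the matching error bound, and Section 4 verifies the descent inequality on which that bound rests.

## 2. A Measurement Matrix on Which Recovery Fails

*(A) Construction of the Matrix.* Assume that $s\ge4$ and that $\mathcal M$ has two members sharing $s-1$ elements. This holds for ordinary sparsity and for complete binary trees whenever $4\le s<N$. Relabel the coordinates so that the two members are
$$S=\{1,3,4,\dots,s+1\},\qquad \Gamma=\{2,3,4,\dots,s+1\}.$$
For $0<\tau<\delta<1$, put $\gamma=\sqrt{\delta^2-\tau^2}$, $\lambda_1=1+\delta-\tau$, $\lambda_2=1+\delta$, and
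$$G=\begin{pmatrix}1&\gamma&-\tau\\ \gamma&1&0\\ -\tau&0&1\end{pmatrix}\oplus\begin{pmatrix}\lambda_1&0\\0&\lambda_2\end{pmatrix}\oplus I,\qquad \Phi=G^{1/2}.\tag{3}$$
The first block will hold a wrong stable point, in the sense of [7], that short steps cannot leave. The second block keeps the BB steps short forever.

*(B) RIP and Failure Analysis.* The first block has eigenvalues $1$ and $1\pm\delta$. Hence $\Phi$ satisfies the inequalities of RIP($\delta$) on all of $\mathbb R^N$.

**Theorem 1.** *Let $\mathcal M$ be as in (A), let $0<\delta<1$, and let $\zeta\ge0$ satisfy $(1+\delta)(1-2\delta)<\zeta<1-\delta^2$. There are a matrix (3), an $\mathcal M$-sparse $x^*$, and a noise vector with $\|\varepsilon\|\le\zeta/\sqrt{1-\delta}$ such that (1)–(2), with $x_0=0$ and $\mu_0=1$, gives*
$$\|x_n-x^*\|\ge1\quad\text{for all }n.$$
*No ties occur, and consecutive iterates are always distinct.*

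*Proof.* The hypothesis says that $0<1-\delta^2-\zeta<\delta(1+\delta)$. Choose $\tau$ so small that
$$1-\delta^2-\zeta<\gamma\lambda_1,\qquad Y:=(1-\zeta)/\tau\ge2.\tag{4}$$
Let $x^*=(1,0,Y,X,X,1,\dots,1,0,\dots,0)$ have support $S$, where $X\ge1/(1-\delta)$. Let $\varepsilon=-\zeta\Phi^{-1}(1,0,\dots,0)^T$. Then
$$x_1=\Phi^Ty=(0,\gamma,Y-\tau,\lambda_1X,\lambda_2X,1,\dots,1,0,\dots,0)$$
has support $\Gamma$. As $X\to\infty$, $1/\mu_1$ tends to $(\lambda_1^3+\lambda_2^3)/(\lambda_1^2+\lambda_2^2)$. Fix $X$ so large that $\lambda_1<1/\mu_1<\lambda_2$.

We show by induction that, for all $n\ge1$:

- $x_n$ agrees with $x_1$ outside coordinates 4 and 5;
- the errors in these two coordinates are nonzero and at most $\delta X$ in magnitude;
- $\lambda_1<1/\mu_n<\lambda_2$.

These statements hold for $n=1$. Assume them for $n$. On the first block, $x^*-x_n=(1,-\gamma,\tau)$. So, outside coordinates 4 and 5, the only nonzero entry of $\Phi^T(y-\Phi x_n)$ is the first, which equals $1-\delta^2-\zeta$. By (4), the first entry before thresholding lies in $(0,\gamma)$.

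The errors in coordinates 4 and 5 are multiplied by $1-\mu_n\lambda_1$ and $1-\mu_n\lambda_2$, which are nonzero and smaller than 1 in magnitude. All entries on $\Gamma$ therefore remain at least $\gamma$, and $H$ selects $\Gamma$ without a tie. Finally, $x_{n+1}-x_n$ has support exactly $\{4,5\}$, so $\lambda_1<1/\mu_{n+1}<\lambda_2$. This completes the induction, and the entry $x_1^*=1$ is never recovered. ∎

For $\delta>1/2$ we may take $\zeta=0$, so recovery fails without noise. For $\delta=1/2$, arbitrarily small noise causes an error of at least 1. For $0<\delta<1/2$, any uniform bound $\limsup_n\|x_n-x^*\|\le C_\delta\|\varepsilon\|$ requires
$$C_\delta\ge\frac{\sqrt{1-\delta}}{(1+\delta)(1-2\delta)}\ge\frac1{3(1-2\delta)}.\tag{5}$$
The example can also be made undersampled. Replacing the identity block of $\Phi$ on the coordinates beyond $s+1$ by any wide matrix with $\delta_{3s}\le\delta$ preserves RIP($\delta$) and leaves the iterates unchanged.

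## 3. Adaptive IHT below the Threshold

*(A) Overview of the Argument.* A short step cannot increase a suitably weighted norm of the error. A long step can, but the BB rule selects one only after a displacement of low curvature. We therefore measure the error by a function that depends on the step about to be taken.

The analysis takes place in a Euclidean space with two orthogonal decompositions, written $e=e_S+e_O$ and $e=e^-+e^+$. The subspace $S$ will correspond to the true support, and $O$ is its orthogonal complement. The parts $e^-$ and $e^+$ will correspond to curvatures $1/2$ and $3/2$. The two decompositions need not commute. A step $\mu\in[2/3,2]$ is encoded by
$$\ell=1-\mu/2\in[0,2/3],\qquad h=2-3\ell,\qquad W_\ell e=\ell e^--he^+ .$$
Likewise, $h'=2-3\ell'$.

A *thresholding map* is a linear map $Tw=w_S+Jw+BJw$, where $J$ is the orthogonal projection onto a subspace of $O$, and $B:O\to S$ has norm at most 1. For $f=Tw$ and $v=f-w$ we have $\langle f_O,v_O\rangle=0$ and $\|v_S\|\le\|f_O\|$. Consequently,
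$$\|v\|\le\|w_O\|,\qquad \|f_S\|\le\|w_S\|+\|w_O\|,\qquad\|f_O\|\le\|w_O\|.\tag{6}$$
In particular $\|T\|\le2$. These are the familiar properties of hard thresholding; compare [6, Lemma 2.1].

Write $q=e^-$, $p=e^+$, and $a(\ell)=\max\{0.23,\ell^2\}$. Define
$$\begin{aligned}E(e,\ell)&=(a(\ell)+\ell^2)\|q\|^2+0.9h^2\|p\|^2,\\ L(e)&=0.25\|q\|^2+0.32\|p\|^2+2.68\|p_O\|^2,\\ R(e)&=\tfrac49\big(\|q\|^2+\|q_O\|^2\big).\end{aligned}$$
On $[0,1/4]$, let $V(e,\cdot)$ be the largest convex function that is at most $E(e,\cdot)$ and is at most $L(e)$ at $0$. On $[1/4,2/3]$, let it be the largest convex function that is at most $E(e,\cdot)$ and is at most $R(e)$ at $2/3$. Both definitions give $V(e,1/4)=E(e,1/4)$.

Thus, to bound a convex function of $\ell$ by $V$ on either interval, it suffices to compare it with $E$ and with the one endpoint form. We call this the *comparison principle*. It gives the first inequality in
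$$0.08\big(\|q\|^2+\|W_\ell e\|^2\big)\le V(e,\ell)\le4\|e\|^2,\tag{7}$$
and the second follows from $V\le E$.

*(B) Error Bound Analysis.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal M$ be any family of $s$-element supports, and let $\Phi$ satisfy RIP($\delta$) with $\delta<1/2$. For every $\mathcal M$-sparse $x^*$ and $x_0$, every $\mu_0$, and every $\varepsilon$, the iteration (1)–(2) satisfies*
$$\|x_n-x^*\|\le C\big(1-c(1-2\delta)\big)^n\|x_1-x^*\|+\frac{C\|\varepsilon\|}{1-2\delta}\qquad(n\ge1).\tag{8}$$
*The same bound holds if each $\mu_n$, $n\ge1$, is any element of $I_\delta$ that does not exceed (2).*

*Proof.* We use two lemmas. The first is the descent inequality, and the second is the tool with which it is verified in Section 4.

**Lemma 3.** *There is an absolute $c_0\in(0,1)$ such that, for all $\ell,\ell'\in[0,2/3]$, there exist $\nu^-,\nu^+\in[0,25]$ with $\nu^+\ell'\le\nu^-h'$ and the following property. For every $e$ and every thresholding map $T$, the vectors $f=TW_\ell e$ and $\Delta=f-e$ satisfy*
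$$V(f,\ell')+c_0h'\|f\|^2+\nu^-\|\Delta^-\|^2-\nu^+\|\Delta^+\|^2\le V(e,\ell).\tag{9}$$

**Lemma 4.** *Let $T$ be a thresholding map, let $f=Tw$ and $v=f-w$, and let $\xi$ be any vector. Suppose that $\sigma\ge0$ and*
$$K\alpha^2\le r^2+b-\sigma,\qquad K\beta^2\le(r+t)^2+b-\sigma.$$
*Suppose also that either $A=K=b'=0$, or $A,K,b'>0$ and $1/A+1/K\le1/b'$. Then*
$$b'\|\xi_O\|^2-b\|w_O\|^2\le A\|\xi-\alpha f-\beta v\|^2+\|rw-tv\|^2-\sigma\|v\|^2 .$$

*Proof of Lemma 4.* Put $m=\alpha f+\beta v$. The triangle and Cauchy–Schwarz inequalities give $b'\|\xi_O\|^2\le A\|\xi-m\|^2+K\|m_O\|^2$. Since $f_O\perp v_O$,
$$K\|m_O\|^2\le\|(rf-(r+t)v)_O\|^2+(b-\sigma)\|w_O\|^2 .$$
Now use $rf-(r+t)v=rw-tv$ and $\|v\|\le\|w_O\|$. ∎

We deduce the theorem from Lemma 3. Let $S\in\mathcal M$ contain the support of $x^*$, let $\Gamma_n$ be the support selected for $x_n$, and put $e_n=x_n-x^*$. Fix $n\ge1$ and set $\Omega=S\cup\Gamma_n\cup\Gamma_{n+1}$.

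The matrix $Z=\frac32I-\Phi_\Omega^T\Phi_\Omega$ satisfies $0\preceq Z\preceq I$. Its standard dilation [12],
$$\Pi=\begin{pmatrix}Z&\sqrt{Z-Z^2}\\ \sqrt{Z-Z^2}&I-Z\end{pmatrix},$$
is an orthogonal projection on $\mathbb R^\Omega\oplus\mathbb R^\Omega$. Identify $\mathbb R^\Omega$ with the first summand. Put $e^-=\Pi e$ and $e^+=e-\Pi e$, and let $O$ be the orthogonal complement of $\mathbb R^S$ in the doubled space. For $e\in\mathbb R^\Omega$,
$$\|e^-\|^2=\tfrac32\|e\|^2-\|\Phi e\|^2,\qquad (e^-)_S=(\tfrac32e-\Phi^T\Phi e)_S.\tag{10}$$
Together with $e$ itself, these quantities determine $E$, $L$, and $R$. Hence $V_n:=V(e_n,1-\mu_n/2)$ has the same value in the spaces built for iterations $n-1$ and $n$.

Let $\ell$ and $\ell'$ encode $\mu_n$ and $\mu_{n+1}$. Let $u$ be the argument of $H$ in (1), and put $\eta=\mu_n\Phi_\Omega^T\varepsilon$, so that $\|\eta\|\le3\|\varepsilon\|$. The first summand of $\hat w=W_\ell e_n+\eta$ is $(u-x^*)_\Omega$. If $J$ projects onto the coordinates $\Gamma_{n+1}\setminus S$, then
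$$e_{n+1}=\hat w_S+J\hat w-u_{S\setminus\Gamma_{n+1}}.$$
Optimality of $\Gamma_{n+1}$ gives $\|u_{S\setminus\Gamma_{n+1}}\|\le\|u_{\Gamma_{n+1}\setminus S}\|=\|J\hat w\|$. Thus $e_{n+1}=T\hat w$ for some thresholding map $T$. With $f=TW_\ell e_n$, we obtain $\|e_{n+1}-f\|\le6\|\varepsilon\|$.

Put $D=e_{n+1}-e_n$. By (10), the step condition $\mu_{n+1}\|\Phi D\|^2\le\|D\|^2$ reads $h'\|D^+\|^2\le\ell'\|D^-\|^2$. Moreover, $\mu_{n+1}\ge1/(1+\delta)$ gives $h'\ge(1-2\delta)/3>0$. The multipliers of Lemma 3 therefore satisfy
$$\nu^+\|D^+\|^2\le\nu^-\|D^-\|^2.$$

Below, $C$ denotes absolute constants. For $\Delta=f-e_n$, the last inequality gives $\sqrt{\nu^+}\|\Delta^+\|\le\sqrt{\nu^-}\|\Delta^-\|+C\|\varepsilon\|$. By (7), both $\|f\|$ and $\|\Delta^-\|$ are at most $C\sqrt{V_n}$. Hence (9) and (7) yield
$$(1+c_0h'/4)\,V(f,\ell')\le V_n+C\|\varepsilon\|\big(\sqrt{V_n}+\|\varepsilon\|\big).$$
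Replacing $f$ by $e_{n+1}$ changes each of $E$, $L$, and $R$ by at most $C\|\varepsilon\|(\sqrt{V_n}+\|\varepsilon\|)$, uniformly in the step. By the comparison principle, the same is true of $V$. It follows that
$$\sqrt{V_{n+1}}\le\big(1-c(1-2\delta)\big)\sqrt{V_n}+C\|\varepsilon\|$$
for an absolute $c\in(0,1/2)$. Iterating this, and using $\sqrt{V_1}\le2\|e_1\|$ and $\|e_{n+1}\|\le C(\sqrt{V_n}+\|\varepsilon\|)$, we obtain (8). ∎

## 4. Verification of the Descent Inequality

This section proves Lemma 3. Combining quadratic constraints by means of multipliers is a standard way to analyze algorithms [13]. Here it reduces the proof to explicit binary quadratic forms and one-variable polynomials. All decimals are exact unless followed by dots.

Throughout, $w=W_\ell e$, $f=Tw$, $v=f-w$, and $\Delta=f-e$. With $\omega=h/(1+h)$, we have
$$w^+=\omega(\Delta^+-v^+),\qquad h\|p\|^2=\omega(1-\omega)\|\Delta^+-v^+\|^2.\tag{11}$$

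Each of $L(f)$, $E(f,\ell')$, and $R(f)$ has the form
$$U(f)=d^-\|f^-\|^2+d^+\|f^+\|^2+b'\|\xi_O\|^2,\qquad \xi=k^-f^-+k^+f^+,$$
where $(k^-,k^+)$ is $(0,2)$, $(0,0)$, and $(2/3,0)$, respectively. Every row of Table 1 satisfies the hypotheses of Lemma 4. Thus
$$b\|w_O\|^2-U(f)\ge Q^-(w^-,v^-)+Q^+(w^+,v^+),\tag{12}$$
where
$$Q^\pm(w,v)=\sigma v^2-(rw-tv)^2-d^\pm(w+v)^2-A\big((k^\pm-\alpha)(w+v)-\beta v\big)^2 .$$
Products of vectors mean inner products. A binary form that is nonnegative on scalars is nonnegative on vectors, so the variables may be treated as scalars.

**Table 1: Parameters for Lemma 4.**

| Row | $U$ | $d^-$ | $d^+$ | $b'$ | $b$ | $A$ | $K$ | $\alpha$ | $\beta$ | $r$ | $t$ | $\sigma$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | $L$ | 0.25 | 0.32 | 0.67 | 1 | 1 | 2.04 | 0.21 | 0.80 | 0.84 | 0.55 | 1.61 |
| 2 | $E(\cdot,1/4)$ | 0.2925 | 1.40625 | 0 | 1 | 0 | 0 | 0 | 0 | 0.65 | 0 | 1.42 |
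| 3 | $E(\cdot,2/5)$ | 0.39 | 0.576 | 0 | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 1 |
| 4 | $E(\cdot,1/2)$ | 0.5 | 0.225 | 0 | 0 | 0 | 0 | 0 | 0 | 0.82 | 0.27 | 0.67 |
| 5 | $R$ | 4/9 | 0 | 1 | 0 | 1.5 | 3 | 0.21 | 0.44 | 0.91 | 0.22 | 0.69 |
| 6 | $R$ | 4/9 | 0 | 1 | 0.67 | 2 | 2 | 0.08 | 0.38 | 0.24 | 0.34 | 0.71 |

We write $[m_1,m_2,m_3]$ for the form $m_1X^2+2m_2XY+m_3Y^2$. Every triple below has $m_1>0$ and $m_1m_3>m_2^2$, and so is positive definite.

*(A) Short Current Steps: $1/4\le\ell\le2/3$.* We first prove (9) at five nodes, which correspond to rows 1–5:

| $\ell'$ | $0$ | $1/4$ | $2/5$ | $1/2$ | $2/3$ |
|---|---|---|---|---|---|
| $(\nu^-,\nu^+)$ | $(0,1.76)$ | $(0.22,0.7)$ | $(0.25,0.25)$ | $(0,0)$ | $(0,0)$ |

At each node, $V(f,\ell')\le U(f)$ by definition.

*The first three nodes.* Since $h\le5/4$, the comparison principle gives
$$V(e,\ell)\ge a(\ell)\|q\|^2+\|w_O\|^2-\tfrac h8\|p\|^2 .$$
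By (12), it suffices to examine the forms
$$F^-=a(\ell)q^2+Q^--\nu^-\Delta^2,\qquad F^+=-\tfrac h8p^2+Q^++\nu^+\Delta^2 .$$

In $F^-$ we have $w=\ell q$ and $\Delta=v-(1-\ell)q$. For row 1, $F^-\ge w^2+Q^-=[0.0003,-0.0001,0.0374]$ in the variables $(w,v)$. For rows 2 and 3 we split the range of $\ell$. On $[1/4,0.48]$, replace $a(\ell)$ by its lower bound $0.23$; the form is then concave in $\ell$ for fixed $(q,v)$. On $[0.48,2/3]$ we have $a(\ell)q^2=w^2$, and the form is concave in $1/\ell$ for fixed $(w,v)$. So only three values of $\ell$ need checking.

By (11), $F^+$ is concave in $\omega\in[0,5/9]$ for fixed $(v,\Delta)$, because $d^+>1/8$. At $\omega=0$ we have $w=0$. At $\omega=5/9$ we have $\Delta=v+1.8w$ and $hp^2/8=0.1w^2$. Table 2 lists the endpoint forms.

**Table 2: Endpoint forms for the first three nodes.**

| Form | Variables | Row 1 | Row 2 | Row 3 |
|---|---|---|---|---|
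| $F^-$, $\ell=1/4$ | $(w,v)$ | see text | [0.985, 0.3675, 0.9075] | [1.04, 0.36, 0.36] |
| $F^-$, $\ell=0.48$, $a=0.23$ | $(q,v)$ | see text | [0.005776, −0.026, 0.9075] | [0.072544, −0.0572, 0.36] |
| $F^-$, $\ell=2/3$ | $(w,v)$ | see text | [0.23, −0.1825, 0.9075] | [0.5475, −0.265, 0.36] |
| $F^+$, $\omega=0$ | $(v,\Delta)$ | [0.0074, 0, 1.76] | [0.01375, 0, 0.7] | [0.424, 0, 0.25] |
| $F^+$, $\omega=5/9$ | $(w,v)$ | [1.3727, 1.5379, 1.7674] | [0.33925, −0.14625, 0.71375] | [0.134, −0.126, 0.674] |

These finitely many forms stay positive definite when $d^\pm$ are increased by a small absolute constant. This supplies the term $c_0h'\|f\|^2$ in (9).

*The last two nodes.* Here $\nu^\pm=0$, and $U(TW_\ell e)+c_0h'\|TW_\ell e\|^2$ is convex in $\ell$. So the comparison principle applies. For every $\ell\in[0,2/3]$,
$$E(e,\ell)\ge2\|w^-\|^2+0.9\|w^+\|^2 .$$
In the variables $(w,v)$, the forms $2w^2+Q^-$ and $0.9w^2+Q^+$ are

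- row 4: $[0.8276,-0.2786,0.0971]$ and $[0.0026,-0.0036,0.3721]$;
- row 5: $[0.4146\ldots,-0.2556\ldots,0.1967\ldots]$ and $[0.00575,-0.00455,0.00785]$.

By (12), this settles the comparison with $E$, again with room to spare.

At $\ell=2/3$ we have $R(e)=\|w_S\|^2+2\|w_O\|^2$. By (6),
$$E(f,\tfrac12)\le\tfrac12\|f\|^2\le\tfrac12\big((\|w_S\|+\|w_O\|)^2+\|w_O\|^2\big)\le\tfrac78R(e).$$
For the last node, $\xi=\frac23f^-$ satisfies $\langle\xi,f\rangle=\frac32\|\xi\|^2$. Therefore
$$\|f_S\|^2+2\|f_O\|^2-2R(f)=\|f_S-2\xi_S\|^2+2\|f_O-\xi_O\|^2\ge0 .$$
By (6), $\|f_S\|^2+2\|f_O\|^2\le2R(e)$. Hence $R(f)\le R(e)$, which suffices because $h'=0$ at this node.

*Between the nodes.* Interpolate $\nu^\pm$ linearly. Inequality (9) persists, because $V(f,\cdot)$ is convex on each subinterval and $h'$ is affine. With interpolation parameter $\theta\in[0,1]$, the quantity $\nu^-h'-\nu^+\ell'$ equals
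$$0.1\theta^2,\qquad0.1(1-\theta)^2+0.146\,\theta(1-\theta)+0.1\theta^2,\qquad0.1(1-\theta)^2,\qquad0$$
on the four subintervals. All four are nonnegative.

*(B) Long Current Steps: $0\le\ell\le1/4$.* There are two ranges of $\ell'$.

*The range $0.575\le\ell'\le2/3$.* Take $\nu^\pm=0$. By convexity in $\ell'$, only the two endpoints need checking, and for each we use the comparison principle.

At $\ell'=2/3$, row 5 has already given $R(f)\le E(e,\ell)$. At $\ell=0$ we have $w^-=0$ and
$$L(e)=0.25\|q\|^2+0.08\|w\|^2+0.67\|w_O\|^2.\tag{13}$$
Row 6 gives $Q^-(0,v)=0.0645\ldots\,v^2$ and $0.08w^2+Q^+=[0.0096,0.008,0.1712]$. Thus $R(f)\le L(e)$.

At $\ell'=0.575$, the form $E(f,\ell')$ has $d^-=0.66125$ and $d^+=0.0680625$. From (6), (13), and $\|q\|\ge4\|w^-\|$, we get
$$L(e)\ge0.08\|w^+\|^2+0.67\|v\|^2\qquad(\ell=0),$$
$$E(e,\ell)\ge3.86\|w^-\|^2+0.08\|w^+\|^2+0.82\|v\|^2 .$$
Both comparisons follow from the Cauchy–Schwarz inequality, with room to spare, since
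$$d^-<0.67,\qquad d^-\Big(\frac1{3.86}+\frac1{0.82}\Big)<0.98,\qquad d^+\Big(\frac1{0.08}+\frac1{0.67}\Big)<0.96.$$

*The range $0\le\ell'\le0.575$.* We use $V(f,\ell')\le E(f,\ell')$, whose coefficients are $d^-=a(\ell')+\ell'^2\in[0.23,0.66125]$ and $d^+=0.9h'^2$. Put
$$\kappa=4+\frac1{0.75-d^-},\qquad\nu^-=\frac1\kappa,\qquad\frac1{\nu^+}=\max\Big\{\frac1{25},\frac{\kappa\ell'}{h'}\Big\}.$$
Then $\kappa>5.9$ and $\nu^+\ell'\le\nu^-h'$. We prove two inequalities:
$$d^-\|f^-\|^2+\nu^-\|\Delta^-\|^2+0.75\|v^+\|^2\le V(e,\ell),\tag{14}$$
$$d^+\|f^+\|^2\le0.75\|v^+\|^2+\nu^+\|\Delta^+\|^2.\tag{15}$$

Inequality (14) holds for any $d^-\in[0.23,0.67]$. Its left side is convex in $\ell$, so the comparison principle applies. At $\ell=0$ we have $f^-=v^-$ and $L(e)\ge0.25\|q\|^2+0.75\|v\|^2$. The comparison with $L$ thus follows from
$$\|v^--q\|^2\le\kappa\big(0.25\|q\|^2+(0.75-d^-)\|v^-\|^2\big).$$
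Since $E(e,\ell)\ge0.23\|q\|^2+0.9\|v\|^2$, the comparison with $E$ reduces to
$$0.23q^2+0.9v^2-d^-(\ell q+v)^2-\nu^-\big(v-(1-\ell)q\big)^2\ge0 .$$
This expression is concave in $\ell$. At $\ell=0$ it is nonnegative if $\kappa\ge1/0.23+1/(0.9-d^-)$, which holds because
$$\frac1{0.75-d^-}-\frac1{0.9-d^-}\ge\frac{0.15}{0.52\cdot0.67}>\frac1{0.23}-4.$$
At $\ell=1/4$, the bounds $d^-\le0.67$ and $\nu^-\le0.17$ show that it is at least $[0.0925,-0.04,0.06]$ in $(q,v)$. This proves (14).

For (15), equation (11) gives $f^+=(1-\omega)v^++\omega\Delta^+$ with $\omega\in[5/9,2/3]$. By the Cauchy–Schwarz inequality, it suffices that
$$d^+\Big(\frac{(1-\omega)^2}{0.75}+\frac{\omega^2}{\nu^+}\Big)<1.\tag{16}$$
The left side is convex in $\omega$, so we check the endpoints. If $\nu^+=25$, then $d^+\le3.6$ makes both values smaller than $0.993$. Otherwise the values at $\omega=2/3$ and $\omega=5/9$ are
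$$\varphi_1=\tfrac2{15}h'^2+\tfrac25\kappa h'\ell',\qquad\varphi_2=\tfrac{32}{135}h'^2+\tfrac5{18}\kappa h'\ell'.$$

To show $\varphi_1<1$, we prove positivity of
$$\psi=15(0.75-d^-)(1-\varphi_1)=(0.75-d^-)(7-24\ell'+54\ell'^2)-12\ell'+18\ell'^2.$$
If $\ell'^2\le0.23$, put $z=\ell'-0.3\in[-0.3,0.18]$. Then
$$\psi=0.0238-0.384z+z^2(31.52-40.8z-54z^2)\ge0.0238-0.384z+22z^2>0.$$
If $\ell'^2\ge0.23$, then
$$\psi=5.25-30\ell'+44.5\ell'^2+48\ell'^3-108\ell'^4.$$
This polynomial is concave on $[0.45,0.575]$, with endpoint values $0.706\ldots$ and $0.032\ldots$. Hence $\varphi_1<1$ in both cases.

For $\ell'\ge1/4$ we have $\varphi_1-\varphi_2=h'(\frac{11}{90}\kappa\ell'-\frac{14}{135}h')>0$. For $\ell'\le1/4$ we have $\kappa\le6.3$, so
$$\varphi_2\le h'(0.24h'+1.75\ell')=0.96+0.62\ell'-3.09\ell'^2<0.992.$$
This proves (16), and with it (15).

Finally, (16) is a strict inequality between continuous functions on a compact parameter set. So (14) and (15) remain valid when $d^\pm$ are increased by a small absolute constant, with $\kappa$ and $\nu^\pm$ adjusted accordingly. Adding the two inequalities gives (9). The proof of Lemma 3 is complete. ∎

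## 5. Conclusion and Perspectives

For ordinary and binary-tree sparsity with $4\le s<N$ and exact projection, IHT with the two-point step has a uniform stable recovery guarantee under RIP($\delta$) exactly when $\delta<1/2$. By (5) and (8), its worst-case noise amplification has order $1/(1-2\delta)$. Assuming RIP of higher order does not move the threshold, because the matrix (3) satisfies the isometry bounds on the whole space.

The BB rule is invariant under rescaling of $\Phi$ and $y$, so convergence needs only a restricted condition number below 3. This invariance has a cost. For ordinary sparsity and $1/2<\delta<0.618$, the unit step recovers the noiseless signals of Theorem 1 by [6], while the adaptive step does not.

The constants in (8) have not been optimized, and the particular values $2^{-k}$ and $5.04$ in [1] are not rederived here. Inexact tree projections and the variant with least-squares refitting remain to be studied.
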